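# Timescale Separation in Zero-Sum Games: Long-Run Values, Resonances, and the Stackelberg Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max learning algorithms impose an order of play by letting one player move faster than the other, but the usual justification for this is local. We ask what a ratio of speeds is worth globally. Two fully informed players move through compact action spaces at speeds at most $1$ and $\tau$. One pays the other the time average of a continuous cost, which need not be convex or concave. We prove that if one action set is convex, the game has a long-run value for every $\tau$, independent of the starting point. This value moves continuously and monotonically from the max-min to the min-max value. On arbitrary compact geodesic spaces, the value exists for all $\tau$ outside a countable set that does not depend on the cost. On flat tori the question is the ergodic problem for a non-coercive, nonconvex Hamilton–Jacobi equation, previously solved in dimension two. We give an arithmetic sufficient condition in every dimension, and an exact criterion when one player is one-dimensional. Finally, for generic smooth costs with interior equilibria, a finite $\tau$ attains the Stackelberg value exactly when every global Stackelberg equilibrium is a differential Stackelberg equilibrium. Otherwise the deficit has order $\tau^{-1/2}$.

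## 1. Introduction

When a cost $f(x,y)$ is not convex-concave, $\min_x\max_y f$ can exceed $\max_y\min_x f$, and the order of play matters. In machine learning that order is seldom imposed directly. Both players take small steps, and the ratio $\tau=\gamma_2/\gamma_1$ of their step sizes is expected to make the slower one a leader.

This expectation is well founded near critical points. Fiez, Chasnov & Ratliff (2020) introduced differential Stackelberg equilibria (DSE) and a learning rule whose stable critical points in zero-sum games are exactly the DSE. Jin et al. (2020) related the same points to gradient descent-ascent as $\tau\to\infty$. Fiez & Ratliff (2021) showed that a finite $\tau$ suffices to stabilize each of them. These results do not say what the game as a whole is worth. A game may have no DSE, its global Stackelberg equilibrium need not be a critical point, and gradient dynamics can cycle (Hsieh et al., 2021).

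We keep the restriction on step sizes and let the players use any update rule. The basic question is whether the long-run cost that the slower player can guarantee equals the one that the faster player can force, whatever the starting point.

In differential games this is called the ergodic problem. The classical results require one player to be able to steer the entire state, which makes the Hamiltonian coercive (Lions et al., 1987; Alvarez & Bardi, 2010). Here each player steers only its own action. Alvarez & Bardi (2007; 2010) studied this situation on tori. They obtained a value for special costs, such as those with a saddle point, and observed that resonance between the two speeds can destroy it. Cardaliaguet (2010) solved the problem on the two-dimensional torus under a non-resonance condition, which for our game says that $\tau$ is irrational. We know of no result for general costs in higher dimensions. Compactness alone gives no guarantee: long-run values can fail to exist in stochastic games with compact action sets (Vigeral, 2013), even when each player controls a separate state (Garrec, 2019).

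**Contributions.** We prove a minimax theorem in pure strategies that assumes only continuity of the cost. If one of the compact action spaces is convex, the long-run value exists for every $\tau$ (Theorem 1). On arbitrary compact geodesic spaces it exists for all but countably many $\tau$ (Theorem 2). There is no restriction on dimension.

On flat tori we locate the exceptional ratios (Theorem 3). For standard tori they are algebraic numbers, and we determine them exactly when one player is one-dimensional. The same argument gives an ergodic theorem in all dimensions for homogeneous nonconvex Hamiltonians that are continuously differentiable near their zeros and satisfy a non-resonance condition (Theorem 4).

We then show that the DSE of Fiez et al. (2020) have a global role. For generic smooth costs with interior equilibria, they decide whether a finite timescale separation implements the Stackelberg order of play exactly (Theorem 5).

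All results concern optimal play with full information. We do not claim that a gradient rule attains the value or that optimal strategies are cheap to compute.

## 2. Preliminaries

We define the game in continuous time, relate it to play with step sizes, and introduce its long-run value. Proofs are in Appendix B.

### 2.1. Game Formalisms

The action spaces $X$ and $Y$ are compact geodesic metric spaces of diameter at most $R$. Geodesic means that any two points are joined by a path whose length is their distance. Compact convex subsets of normed spaces and connected closed Riemannian manifolds are examples.

The cost $f:X\times Y\to\mathbb R$ is continuous. We write $\Omega=\max f-\min f$, and $\omega$ for the modulus of continuity of $f$ in the sum metric. When $f$ is Lipschitz, $K$ is its Lipschitz constant. The *leader* controls $x$ and minimizes, and the *follower* controls $y$ and maximizes. These names indicate the roles for large $\tau$, as the rules treat the players symmetrically.

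An *$a$-path* is an $a$-Lipschitz map defined on $[0,\infty)$. Fix speeds $a,b>0$ and an initial state $z=(x_0,y_0)$. Following Elliott & Kalton (1972), a leader strategy $\alpha$ maps $b$-paths from $y_0$ to $a$-paths from $x_0$, in such a way that $\alpha[y]$ on $[0,t]$ depends only on $y$ on $[0,t]$. Follower strategies $\beta$ are defined symmetrically. The cost up to time $T$ is
$$J_T(x,y)=\frac1T\int_0^T f(x(t),y(t))\,dt .$$

In the corresponding game with step sizes $\gamma_1,\gamma_2$, round $k$ has the leader choose $x_k$ within $\gamma_1$ of $x_{k-1}$. The follower then chooses $y_k$ within $\gamma_2$ of $y_{k-1}$. Let $v_n(z)$ be the backward-induction value of $\frac1n\sum_{k=1}^n f(x_k,y_k)$.

**Proposition 1.** *The quantities $\inf_\alpha\sup_y J_T(\alpha[y],y)$ and $\sup_\beta\inf_x J_T(x,\beta[x])$ are equal. Denote them by $V_T^{a,b}(z)$. If $\gamma_1=ah$, $\gamma_2=bh$ and $T=nh$, then*
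$$|v_n(z)-V_T^{a,b}(z)|\le\omega\big(2(\gamma_1+\gamma_2)\big).$$

Rescaling time gives, for every $c>0$,
$$V_T^{ca,cb}=V_{cT}^{a,b}.\tag{1}$$
We therefore normalize the speeds to $(1,\tau)$ and write $V_T^\tau$.

### 2.2. Value and Equilibrium Concepts

Set $\overline V_T(\tau)=\sup_z V_T^\tau(z)$ and $\underline V_T(\tau)=\inf_z V_T^\tau(z)$.

**Proposition 2.** *The limits*
$$\overline V(\tau)=\lim_{T\to\infty}\overline V_T(\tau)=\inf_T\overline V_T(\tau),\qquad \underline V(\tau)=\lim_{T\to\infty}\underline V_T(\tau)=\sup_T\underline V_T(\tau)$$
*exist. From any initial state and for any $\varepsilon>0$, the leader has one strategy that guarantees $J_T\le\overline V(\tau)+\varepsilon$ for all large $T$. The follower has one that guarantees $J_T\ge\underline V(\tau)-\varepsilon$ for all large $T$.*

**Definition 1 (Long-Run Value).** The game has a *long-run value* $V(\tau)$ if $\underline V(\tau)=\overline V(\tau)$. Equivalently, $V_T^\tau$ converges uniformly to a constant. A ratio $\tau$ is *resonant* for $(X,Y)$ if some continuous cost has no long-run value at $\tau$.

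Let $\varphi(x)=\max_y f(x,y)$. The *Stackelberg value* is $M=\min_x\varphi(x)$, and the value for the opposite order of play is $M'=\max_y\min_x f$. A *global Stackelberg equilibrium* is a pair $(x^*,y^*)$ with $f(x^*,y^*)=\varphi(x^*)=M$.

For smooth costs, $D_1$ and $D_2$ denote derivatives in $x$ and $y$.

**Definition 2 (DSE; Fiez et al., 2020).** An interior point is a *differential Stackelberg equilibrium* of the zero-sum game if, at that point,
$$Df=0,\qquad D_2^2f<0,\qquad D_1^2f-D_{12}f\,(D_2^2f)^{-1}D_{21}f>0 .$$

## 3. Existence of the Long-Run Value

The difficulty is that a player may be unable to leave a bad starting position, because the opponent can answer each move with a matching one. Our main tool says that any increase in speed, however small, removes this disadvantage.

**Lemma 1 (Comparison of Ratios).** *For $0<\tau<\sigma$ and $T>0$,*
$$\overline V_T(\tau)\le\underline V(\sigma)+\frac{\Omega R(1+\sigma)}{(\sigma-\tau)T},\qquad \underline V_T(\sigma)\ge\overline V(\tau)-\frac{\Omega R(1+\tau)}{(\sigma-\tau)T}.$$
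*In particular, $\underline V(\tau)\le\overline V(\tau)\le\underline V(\sigma)$.*

The follower cannot move the leader to a favorable position. It can, however, imagine a slightly faster leader who starts there and soon catches up with the real one. By (1), speeding up both players leaves the long-run quantities unchanged. A small gain in the follower's speed therefore pays for the whole simulation. The proofs of this lemma and of Theorems 1 and 2 are in Appendix C.

### 3.1. Convex Action Sets

**Theorem 1 (Minimax Theorem).** *Suppose that $X$ or $Y$ is a compact convex subset of a normed space. For every continuous $f$ and every $\tau>0$, the long-run value $V(\tau)$ exists. It is continuous and nondecreasing in $\tau$, with limit $M'$ as $\tau\to0$ and limit $M$ as $\tau\to\infty$. If $f$ is $K$-Lipschitz, then for $\tau<\sigma$ and $T>1$,*
$$V(\sigma)-V(\tau)\le KR\Big(1-\frac\tau\sigma\Big),\qquad \sup_z|V_T^\tau(z)-V(\tau)|\le\frac{C_\tau}{\sqrt T},$$
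*where $C_\tau=R\big(K+(2+1/\tau)\Omega\big)$.*

Combining this with Proposition 1 gives a statement about arbitrary update rules with bounded steps.

**Corollary 1 (Finite Time Guarantee).** *In the Lipschitz case of Theorem 1, let $\tau=\gamma_2/\gamma_1$ and $n\gamma_1>1$. For every initial state,*
$$|v_n(z)-V(\tau)|\le 2K(\gamma_1+\gamma_2)+C_\tau(n\gamma_1)^{-1/2}.$$

### 3.2. General Action Spaces

**Theorem 2 (Countably Many Resonances).** *For any compact geodesic spaces $X$ and $Y$, the set of resonant ratios is at most countable. Moreover, for each continuous $f$ and Lebesgue-almost every $\tau$,*
$$\sup_z|V_T^\tau(z)-V(\tau)|=O(T^{-1/2}).$$

Passing from monotonicity to a conclusion for almost every parameter is in the spirit of Struwe (1988). The exceptional set can be dense: for two circles of equal length it consists of the positive rationals.

### 3.3. Flat Tori

Let $X=\mathbb R^{m_1}/\Gamma_1$ and $Y=\mathbb R^{m_2}/\Gamma_2$, with Euclidean metrics and arbitrary full-rank lattices. The dual lattices are $\Gamma_i^*=\{k:k\cdot\Gamma_i\subset\mathbb Z\}$. A subspace is *rational* if it is spanned by vectors of $\Gamma=\Gamma_1\times\Gamma_2$. Define the quadratic form
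$$Q_\tau(\xi,\eta)=\tau^2|\xi|^2-|\eta|^2 .$$

**Theorem 3 (Resonances of Flat Tori).**

1. *If $Q_\tau$ is nondegenerate on every nonzero rational subspace, then $\tau$ is not resonant.*
2. *If $\tau=|k_1|/|k_2|$ with nonzero $k_i\in\Gamma_i^*$, then $\tau$ is resonant.*
3. *If $\min(m_1,m_2)=1$, the ratios in part 2 are the only resonant ones.*
4. *If $\Gamma_i=\mathbb Z^{m_i}$ and $\tau$ is resonant, then $\tau^2$ is algebraic of degree at most $\min(m_1,m_2)$.*

Part 2 is the obstruction noted by Alvarez and Bardi. For $m_1=m_2=1$, parts 1 and 3 recover Cardaliaguet's criterion for this game. When both dimensions are at least two, there is a gap between parts 1 and 2 that we have not closed.

The Hamiltonian of the game is $H(p)=|p_1|-\tau|p_2|$. The proof of part 1 uses little about this particular formula and yields the following.

**Theorem 4 (Nonconvex Hamiltonians).** *Let $\Gamma$ be a full-rank lattice in $\mathbb R^d$. Let $H:\mathbb R^d\to\mathbb R$ be continuous, positively homogeneous of degree one, and $C^1$ near each of its nonzero zeros. Assume that for every such zero $p$, the smallest rational subspace containing $DH(p)$ is not contained in $p^\perp$. For a continuous $\Gamma$-periodic $f$, let $v_\lambda$ be the periodic viscosity solution of*
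$$\lambda v+H(Dv)=f .$$
*Then $\lambda v_\lambda$ converges uniformly to a constant as $\lambda\downarrow0$.*

Non-resonance conditions of this kind go back to Arisawa & Lions (1998) in the convex case. Theorems 3 and 4 are proved in Appendix D.

## 4. Implications for Stackelberg Equilibria

We now ask how much speed is needed to turn a player into a Stackelberg follower. The proofs are in Appendix E.

**Proposition 3.** *If $f$ is $K$-Lipschitz, then for every $\tau>0$,*
$$M-2\sqrt{K\Omega R/\tau}\le\underline V(\tau)\le\overline V(\tau)\le M,$$
$$M'\le\underline V(\tau)\le\overline V(\tau)\le M'+2\sqrt{K\Omega R\tau}.$$

For the next result, each action space is a connected closed Riemannian manifold or a Euclidean convex body. The cost is $C^\infty$ on the product of the ambient manifolds. *Generic* means belonging to a residual set in the Whitney topology.

**Theorem 5 (Generic Dichotomy).** *Let $f$ be generic, and suppose that all its global Stackelberg equilibria are interior.*

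1. *If every global Stackelberg equilibrium is a DSE, there is a finite $\tau_0$ such that $V(\tau)$ exists and equals $M$ for all $\tau\ge\tau_0$.*
2. *Otherwise $\overline V(\tau)<M$ for every $\tau$. There are constants $0<c<C$ such that, for all large $\tau$,*
$$c\,\tau^{-1/2}\le M-\overline V(\tau)\le M-\underline V(\tau)\le C\,\tau^{-1/2}.$$

The first case is a global counterpart of the finite-timescale theorem of Fiez & Ratliff (2021). In the second case the follower has several separated best responses at an equilibrium. The leader profits from oscillating at amplitude about $\tau^{-1/2}$, which keeps the follower either on an inferior response or in transit between responses.

## 5. Examples

**Example 1: A Resonance.** Let $X=Y=\mathbb R/\mathbb Z$ and $f=\cos2\pi(x-y)$. A faster player can reach and hold any value of $x-y$. Hence $V(\tau)=-1$ for $\tau<1$ and $V(\tau)=1$ for $\tau>1$. At $\tau=1$ either player can freeze $x-y$, so $V_T^1(z)=f(z)$ for every $T$. By Theorem 1, such a jump is impossible if either circle is replaced by an interval.

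**Example 2: A Game Without a DSE.** Let $X=[-1,1]$, $Y=[-2,2]$ and $f=xy-(y^2-1)^2$. The only critical point is the origin, where $D_2^2f=4$, so there is no DSE. Nevertheless $V(\tau)$ exists for every $\tau$. We have $M=0$, attained at $x^*=0$, where the best responses are $\pm1$ and $D_1f=\pm1$. Proposition 3 and Lemma E.2 give $V(\tau)=-\Theta(\tau^{-1/2})$ as $\tau\to\infty$.

## 6. Conclusion

A ratio of speeds determines a value for a continuous zero-sum game. This holds for every ratio when an action set is convex, and for all but countably many ratios on compact geodesic spaces. The two Stackelberg values are the endpoints of this family. For generic smooth costs with interior equilibria, differential Stackelberg equilibria decide whether an endpoint is reached at finite speed.

Two questions remain open here. One is whether part 2 of Theorem 3 lists all resonances of flat tori. The other is whether $V_T^\tau(z)$ always converges pointwise at a resonant ratio.

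## A. Guide to the Appendix

**Appendix B** proves Propositions 1 and 2. The arguments are classical and are included to cover geodesic spaces.

**Appendix C** proves Lemma 1 and Theorems 1 and 2.

**Appendix D** proves a rigidity lemma for periodic sets and deduces Theorems 3 and 4.

**Appendix E** proves Proposition 3 and Theorem 5.

## B. Proofs of the Preliminary Results

### B.1. Proof of Proposition 1

We discretize time as in Fleming (1961). Write $v^+=\inf_\alpha\sup_yJ_T$ and $v^-=\sup_\beta\inf_xJ_T$.

Given $\alpha$ and $h>0$, define the delayed strategy $\alpha^h[y](t)=\alpha[y](\max\{t-h,0\})$. For any $\beta$, induction over intervals of length $h$ produces paths with $x=\alpha^h[y]$ and $y=\beta[x]$. The path $x$ stays within $ah$ of $\alpha[y]$. Therefore
$$\inf_{x'}J_T(x',\beta[x'])\le J_T(x,y)\le\sup_{y'}J_T(\alpha[y'],y')+\omega(ah).$$
Letting $h\to0$ gives $v^-\le v^+$.

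Now let $T=nh$. The leader can implement a strategy of the discrete game by reading $y_k=y(kh)$ and traveling from $x_{k-1}$ to $x_k$ along a geodesic during $[(k-1)h,kh]$. On that interval the state is within $\gamma_1+\gamma_2$ of $(x_k,y_k)$.

The follower can implement a discrete strategy by reading $x_k=x(kh)$ and traveling to $y_k$ during $[kh,(k+1)h]$. On $[(k-1)h,kh]$ the state is then within $\gamma_1+2\gamma_2$ of $(x_k,y_k)$.

Using nearly optimal discrete strategies, we obtain
$$v_n-\omega(\gamma_1+2\gamma_2)\le v^-\le v^+\le v_n+\omega(\gamma_1+\gamma_2).$$
This gives the stated estimate, and letting $n\to\infty$ with $T$ fixed gives $v^-=v^+$. ∎

### B.2. Proof of Proposition 2

The leader can play nearly optimally for horizon $T$, and then nearly optimally for horizon $S$ from the state reached. Hence
$$(T+S)\overline V_{T+S}\le T\overline V_T+S\overline V_S .$$
The same construction for the follower shows that $T\underline V_T$ is superadditive. Both functions are bounded in absolute value by $T\max|f|$, so Fekete's lemma gives the limits.

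Choose $T_0$ with $\overline V_{T_0}\le\overline V+\varepsilon/3$, and let the leader play $\varepsilon/3$-optimally on consecutive blocks of length $T_0$. This guarantees $J_T\le\overline V+2\varepsilon/3+\Omega T_0/T$. The follower's strategy is built in the same way. ∎

## C. Proofs of the Existence Theorems

**Lemma C.1 (Catching Up).** *In a geodesic space of diameter at most $R$, fix points $p_0,q_0$ and numbers $a,\delta>0$. There is a nonanticipative map sending each $a$-path $p$ from $p_0$ to an $(a+\delta)$-path $q$ from $q_0$ such that $q(t)=p(t)$ for all $t\ge R/\delta$.*

*Proof.* Extend $p$ to $[-R/a,0]$ by a fixed path from $q_0$ to $p_0$ with speed at most $a$. Put
$$q(t)=p\big(\min\{t,\ (1+\delta/a)t-R/a\}\big).$$
The time change starts at $-R/a$, is $(1+\delta/a)$-Lipschitz, never exceeds $t$, and equals $t$ for $t\ge R/\delta$. ∎

### C.1. Proof of Lemma 1

We first show that for any two initial states $z$ and $z'$,
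$$V_T^{a+\delta,\,b}(z)\le V_T^{a,\,b+\delta}(z')+\frac{\Omega R}{\delta T}.\tag{2}$$

Let $\beta$ be a follower strategy in the game on the left. We construct one for the game on the right. Given the leader's $a$-path $x$, Lemma C.1 produces an $(a+\delta)$-path $\tilde x$ starting at the first coordinate of $z$. Let $\tilde y=\beta[\tilde x]$. A second application of the lemma turns $\tilde y$ into a $(b+\delta)$-path $y$ starting at the second coordinate of $z'$.

The map $x\mapsto y$ is nonanticipative, and $(x,y)=(\tilde x,\tilde y)$ from time $R/\delta$ onward. Thus
$$J_T(x,y)\ge J_T(\tilde x,\beta[\tilde x])-\frac{\Omega R}{\delta T},$$
which proves (2).

Take $\delta=(\sigma-\tau)/(1+\tau)$, $a=1$ and $b=(1+\delta)\tau$, so that $b+\delta=\sigma$. By (1), the left side of (2) equals $V^\tau_{(1+\delta)T}(z)$. Since $z$ and $z'$ are arbitrary,
$$\overline V_{(1+\delta)T}(\tau)\le\underline V_T(\sigma)+\frac{\Omega R}{\delta T}.$$
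For the first inequality of the lemma, use $\underline V_T(\sigma)\le\underline V(\sigma)$ and replace $T$ by $T/(1+\delta)$. For the second, use $\overline V(\tau)\le\overline V_{(1+\delta)T}(\tau)$. The last assertion follows by letting $T\to\infty$. ∎

### C.2. Proof of Theorem 1

Fix $\tau<\sigma$, and put $\theta=\tau/\sigma$ and $e=\omega((1-\theta)R)$.

Suppose that $Y$ is convex. If $\beta$ is a follower strategy of speed $\sigma$, then $y_0+\theta(\beta[x]-y_0)$ defines one of speed $\tau$. It stays within $(1-\theta)R$ of $\beta[x]$. Hence $V_T^\sigma(z)\le V_T^\tau(z)+e$.

If instead $X$ is convex, the same contraction lets a leader of speed $1$ imitate a leader of speed $1/\theta$. By (1),
$$V_T^\sigma(z)\le V_T^{1/\theta,\,\sigma}(z)+e=V_{T/\theta}^\tau(z)+e .$$

In either case $\underline V(\sigma)\le\underline V(\tau)+e$. Together with Lemma 1, this gives
$$\underline V(\tau)\le\overline V(\tau)\le\underline V(\sigma)\le\underline V(\tau)+\omega\big((1-\tau/\sigma)R\big).$$
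Letting $\sigma\downarrow\tau$ proves that $V(\tau)$ exists. The same display proves monotonicity, continuity and the bound on $V(\sigma)-V(\tau)$.

For the rate, let $\eta=T^{-1/2}<1$. Apply the first inequality of Lemma 1 to the pair $(\tau,(1+\eta)\tau)$, and the second to the pair $((1-\eta)\tau,\tau)$. This gives
$$\overline V_T(\tau)\le V(\tau)+KR\eta+\frac{\Omega R(2+1/\tau)}{\eta T},$$
$$\underline V_T(\tau)\ge V(\tau)-KR\eta-\frac{\Omega R(1+1/\tau)}{\eta T}.$$

For Lipschitz costs, the limits at $0$ and $\infty$ follow from Proposition 3, whose proof does not use this theorem. They extend to continuous costs because Lipschitz functions are dense in $C(X\times Y)$, and $V(\tau)$, $M$ and $M'$ are $1$-Lipschitz functions of $f$ in the supremum norm. ∎

### C.3. Proof of Theorem 2

Fix $f$. By Lemma 1, the open intervals $(\underline V(\tau),\overline V(\tau))$ are disjoint for distinct $\tau$. At most countably many of them are nonempty.

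The space $C(X\times Y)$ is separable. Take the union of the exceptional sets of a countable dense family of costs. At any ratio outside this union, $\underline V=\overline V$ for a dense set of costs. Both sides are $1$-Lipschitz in $f$, so they agree for every cost.

For fixed $f$, the monotone function $\underline V$ has a finite derivative at almost every $\tau$. At such a point Lemma 1 gives $\overline V(\tau)=\underline V(\tau)$. Apply its two finite-horizon inequalities with the ratios $\tau\pm T^{-1/2}$. They bound both $\overline V_T(\tau)-V(\tau)$ and $V(\tau)-\underline V_T(\tau)$ by $O(T^{-1/2})$. ∎

## D. Proofs for Flat Tori

If the long-run value fails to exist, each player can confine the state to a closed set, and the two sets are disjoint. We show that their closest points contain whole parallel lines. The passage to a limiting function follows the approach of Alvarez & Bardi (2010), and the invariance step is of the type used by Bony (1969).

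### D.1. A Rigidity Lemma

Call $p$ a *normal* of a closed set $A\subset\mathbb R^d$ if some $C^1$ function, restricted to $A$, has a local maximum at a point where its gradient is $p$.

**Lemma D.1.** *Let $A,B\subset\mathbb R^d$ be disjoint, nonempty, closed and $\Gamma$-periodic. Let $H$ be $C^1$ near each of its nonzero zeros. Suppose that $H(p)\le0$ for every normal $p$ of $A$, and $H(-p)\ge0$ for every normal $p$ of $B$. Then there are $c\ne0$, a point $z$ and a rational subspace $S$ such that*
$$H(c)=0,\qquad DH(c)\in S\subset c^\perp,\qquad z+S\subset A,\qquad z+c+S\subset B .$$

*Proof.* The sets are compact modulo $\Gamma$, so $B-A$ is closed. It does not contain $0$. Let $c$ be a shortest vector in $B-A$, and define
$$Z=\{z\in A:z+c\in B\},\qquad \Theta(q)=\tfrac12|q|^2+|q-c|^2 .$$
The set $Z$ is nonempty, closed and periodic. The unique minimizer of $\Theta$ on $B-A$ is $c$, and $D\Theta(c)=c$.

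For $z\in Z$, the pair $(z,z+c)$ maximizes $(u,u')\mapsto-\Theta(u'-u)$ on $A\times B$. So $c$ is a normal of $A$ and $-c$ is a normal of $B$. It follows that $H(c)=0$. Put $v=DH(c)$.

*Claim: if $z_0$ is a point of $Z$ nearest to $e\in\mathbb R^d$, then $v\cdot(e-z_0)\le0$.*

Let $\psi(u)=-\frac12|u-e|^2-|u-z_0|^2$. Its unique maximizer on $Z$ is $z_0$, and $D\psi(z_0)=e-z_0$. For $\varepsilon>0$, let $(u_\varepsilon,u'_\varepsilon)$ maximize
$$\varepsilon\psi(u)-\Theta(u'-u)$$
on $A\times B$. Comparison with $(z_0,z_0+c)$ gives
$$0\le\Theta(u'_\varepsilon-u_\varepsilon)-\Theta(c)\le\varepsilon\big(\psi(u_\varepsilon)-\psi(z_0)\big).$$
Thus $u_\varepsilon$ is bounded, and $u'_\varepsilon-u_\varepsilon\to c$ as $\varepsilon\to0$. Every limit point of $u_\varepsilon$ lies in $Z$ and satisfies $\psi\ge\psi(z_0)$. Hence $u_\varepsilon\to z_0$.

Set $p_\varepsilon=D\Theta(u'_\varepsilon-u_\varepsilon)$, so that $p_\varepsilon\to c$. The vector $p_\varepsilon+\varepsilon D\psi(u_\varepsilon)$ is a normal of $A$, and $-p_\varepsilon$ is a normal of $B$. Therefore
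$$H\big(p_\varepsilon+\varepsilon D\psi(u_\varepsilon)\big)-H(p_\varepsilon)\le0 .$$
Dividing by $\varepsilon$ and using that $H$ is $C^1$ near $c$ proves the claim.

By the claim, for every $e$ and $h>0$,
$$\operatorname{dist}(e+hv,Z)^2\le\operatorname{dist}(e,Z)^2+h^2|v|^2 .$$
Iterate this over $n$ steps of length $t/n$ and let $n\to\infty$. It follows that $z+tv\in Z$ for all $z\in Z$ and $t\ge0$.

Let $S$ be the smallest rational subspace containing $v$. By Kronecker's theorem, the ray $\{tv:t\ge0\}$ is dense in $S$ modulo $\Gamma$. Hence $z+S\subset Z$. Finally, $c-s=(z+c)-(z+s)$ belongs to $B-A$ for every $s\in S$. So $|c-s|\ge|c|$ for all $s\in S$, which forces $c\perp S$. ∎

### D.2. Proof of Theorem 3

**Part 1.** Suppose that $\underline V(\tau)<\overline V(\tau)$ for some $f$. Translating the initial state is equivalent to translating $f$, so the functions $V_T^\tau$ all have modulus of continuity $\omega$. Along some sequence $T\to\infty$ they converge uniformly to a function $w$. It satisfies $\max w=\overline V(\tau)$ and $\min w=\underline V(\tau)$. We regard $w$ as a periodic function on $\mathbb R^{m_1+m_2}$.

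The leader can move by $\xi$ in time $s=|\xi|$ and then play nearly optimally. Hence
$$TV_T^\tau(z)\le s\max f+(T-s)\max_{|\eta|\le\tau s}V^\tau_{T-s}\big(z+(\xi,\eta)\big).$$
We also have $|V^\tau_T-V^\tau_{T-s}|\le\Omega s/T$. Passing to the limit, and arguing symmetrically for the follower, gives
$$w(z)\le\max_{|\eta|\le\tau|\xi|}w\big(z+(\xi,\eta)\big)\quad\text{for every }\xi,\tag{3}$$
$$w(z)\ge\min_{|\xi|\le|\eta|/\tau}w\big(z+(\xi,\eta)\big)\quad\text{for every }\eta.\tag{4}$$

Let $A=\{w=\max w\}$, $B=\{w=\min w\}$ and $H(p)=|p_1|-\tau|p_2|$. Let $p$ be a normal of $A$ at $z$, with $p_1\ne0$. Apply (3) with $\xi=sp_1/|p_1|$. There is $\eta$ with $|\eta|\le\tau s$ and $z+(\xi,\eta)\in A$. By the definition of a normal,
$$0\ge s|p_1|-\tau s|p_2|+o(s)\qquad(s\downarrow0).$$
So $H(p)\le0$, and this is trivially true when $p_1=0$. In the same way, (4) gives $H(-p)=H(p)\ge0$ for the normals of $B$.

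A nonzero zero of $H$ has both components nonzero, so $H$ is smooth near it and Lemma D.1 applies. The vector
$$v=DH(c)=\big(c_1/|c_1|,\ -\tau c_2/|c_2|\big)$$
is nonzero and lies in a rational subspace $S\subset c^\perp$. Since $|c_1|=\tau|c_2|$, the bilinear form of $Q_\tau$ satisfies
$$Q_\tau(v,s)=\frac{\tau^2}{|c_1|}\,c\cdot s=0\qquad\text{for all }s\in S .$$
Thus $Q_\tau$ is degenerate on $S$.

**Part 2.** Let $f=\cos2\pi(k_1\cdot x-k_2\cdot y)$. Using lifts of paths, the follower can play
$$y(t)=y_0+\frac{k_1\cdot(x(t)-x_0)}{|k_2|^2}\,k_2 .$$
This path has speed at most $|k_1|/|k_2|=\tau$ and keeps $f$ constant. The leader has the symmetric strategy, with speed at most $1$. Hence $V_T^\tau=f$ for every $T$, and this function is not constant.

**Part 3.** By symmetry between the players, assume $m_2=1$. Let $\tau$ be resonant, and take $A,B,c,v$ from part 1. Put $p=c/|c_1|$, so that $|p_1|=\tau|p_2|=1$.

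If the group $p\cdot\Gamma$ is cyclic, then $p$ is a multiple of some $(k_1,k_2)\in\Gamma_1^*\times\Gamma_2^*$, and $\tau=|k_1|/|k_2|$. Otherwise $p\cdot\Gamma$ is dense in $\mathbb R$. We show that this is impossible.

By Lemma D.1, $B$ contains a line $\ell$ with direction $v$. Place the origin on $\ell$. For $z=(x,y)$, let $t(z)=p\cdot z$, and let $x^\perp$ be the component of $x$ orthogonal to $p_1$. Because $m_2=1$, the line $\ell$ is exactly $\{t=0,\ x^\perp=0\}$. So for some constant $C$,
$$\operatorname{dist}(z,\ell)\le C\big(|t(z)|+|x^\perp|\big).$$

Fix $\eta>0$. Since $A$ is periodic and $p\cdot\Gamma$ is dense, there is $\bar z=(\bar x,\bar y)\in A$ with $|t(\bar z)|\le\eta$. Choose $\Lambda$ with $\Lambda\eta^2\ge|\bar x^\perp|^2+\sqrt{1+|\bar z|^2}$. For $0<\varepsilon\le1$, minimize
$$F(z)=\Lambda t(z)^2+|x^\perp|^2+\varepsilon\sqrt{1+|z|^2}$$
over $A$. A minimizer exists because $F$ is coercive. At a minimizer, $F\le F(\bar z)\le2\Lambda\eta^2$, so $|t|\le\sqrt2\,\eta$.

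There $-DF$ is a normal of $A$, so $|D_1F|\le\tau|D_2F|$. This gives
$$2\sqrt{\Lambda^2t^2+|x^\perp|^2}\le2\Lambda|t|+(1+\tau)\varepsilon .$$
Squaring shows that $x^\perp\to0$ as $\varepsilon\to0$ with $\Lambda$ fixed. Therefore $\operatorname{dist}(A,B)\le\sqrt2\,C\eta$. Since $\eta$ was arbitrary, this contradicts $\operatorname{dist}(A,B)=|c|>0$.

**Part 4.** By part 1, $Q_\tau$ is degenerate on a nonzero rational subspace. Choose an integer basis of this subspace, and let $G_1,G_2$ be the Gram matrices of the projections of that basis to the two factors. They are positive semidefinite integer matrices with $\operatorname{rank}G_i\le m_i$, and $G_1+G_2$ is positive definite.

The integer polynomial $P(s)=\det(sG_1-G_2)$ vanishes at $\tau^2$ and not at $-1$. Simultaneous diagonalization writes it as a nonzero constant times $\prod_j(s\lambda_j-\mu_j)$. At most $m_1$ of the $\lambda_j$ and at most $m_2$ of the $\mu_j$ are nonzero. So $P$ has at most $\min(m_1,m_2)$ nonzero roots, and these include all conjugates of $\tau^2$. ∎

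### D.3. Proof of Theorem 4

We use three standard facts about continuous periodic viscosity solutions (Crandall et al., 1992).

- The equation $\lambda v+H(Dv)=f$ has a unique solution and obeys the comparison principle.
- Solutions are stable under uniform limits.
- If $H(Du)\le f-a$ and $H(Du')\ge f-b$ for constants $a,b$, then $a\le b$. This follows by doubling variables at a maximum of $u-u'$.

Put $w_\lambda=\lambda v_\lambda$. Comparison with constants and with translates shows that these functions are uniformly bounded and equicontinuous. By homogeneity, $\lambda w_\lambda+H(Dw_\lambda)=\lambda f$. Every subsequential limit $w$ as $\lambda\downarrow0$ therefore solves $H(Dw)=0$.

Suppose that such a $w$ is not constant, and let $A$ and $B$ be its sets of maximizers and minimizers. Let $\psi|_A$ have a local maximum at $z$. After subtracting $|\cdot-z|^2$, we may assume that the maximum is strict. As $N\to\infty$, the function $Nw+\psi$ has local maximizers $z_N\to z$. The subsolution inequality and homogeneity give $H(-D\psi(z_N))\le0$. Hence $H(-p)\le0$ for every normal $p$ of $A$. Using $-Nw+\psi$ in the same way gives $H(p)\ge0$ for every normal $p$ of $B$.

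Lemma D.1, applied to $p\mapsto H(-p)$, now yields a nonzero zero $p$ of $H$ and a rational subspace $S$ with $DH(p)\in S\subset p^\perp$. This contradicts the hypothesis.

It follows that $\max w_\lambda-\min w_\lambda\to0$. The third fact, applied to $v_\mu$ and $v_\lambda$, gives $\min w_\mu\le\max w_\lambda$ for all $\lambda,\mu>0$. So $w_\lambda$ is uniformly Cauchy as $\lambda\downarrow0$, and its limit is constant. ∎

## E. Proofs for the Stackelberg Limit

### E.1. Proof of Proposition 3

We may assume that $f$ is not constant. The leader can walk to a minimizer of $\varphi$ and remain there, so $\overline V(\tau)\le M$.

In the game of horizon $s$, let the follower travel at full speed to a best response to $x_0$ and remain there. The journey takes time at most $R/\tau$, during which $f\ge M-\Omega$. Afterwards $f\ge\varphi(x_0)-Ks\ge M-Ks$. Hence
$$\underline V(\tau)\ge\underline V_s(\tau)\ge M-Ks-\frac{\Omega R}{\tau s}.$$
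Take $s=\sqrt{\Omega R/(K\tau)}$. The bounds involving $M'$ follow by exchanging the players, which replaces $f$ by $-f$ and $\tau$ by $1/\tau$. ∎

### E.2. The Two Regimes

In this subsection the spaces and the cost are smooth as in Theorem 5, but $f$ need not be generic.

**Lemma E.1.** *Suppose that on a neighborhood of $\arg\min\varphi$ the follower has a unique best response $r(x)$, and that $r$ is $C^1$ there. Then $\underline V(\tau)=\overline V(\tau)=M$ for all large $\tau$.*

*Proof.* Let $N_\rho$ be the open $\rho$-neighborhood of $\arg\min\varphi$. Choose $\rho,\Lambda,\kappa>0$ such that $r$ is defined with $\|Dr\|\le\Lambda$ on $N_{2\rho}$, and $\varphi\ge M+\kappa$ outside $N_\rho$. Fix $0<s\le\rho$ with $Ks\le\kappa/2$, and assume $\tau\ge\max(2\Lambda,2R/s)$.

Divide time into blocks of length $s$. Call a block *near* if the leader begins it in $N_\rho$, and *far* otherwise.

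In a far block, the follower travels to a best response to the leader's position at the start of the block and remains there. The integral of $f-M$ over the block is at least
$$\frac\kappa2\Big(s-\frac R\tau\Big)-\frac{\Omega R}\tau .\tag{5}$$

In a near block the leader stays in $N_{2\rho}$, so $r(x(t))$ has speed at most $\tau/2$. By Lemma C.1 the follower can join this path within time $2R/\tau$ and then follow it. On the path, $f=\varphi\ge M$. If the preceding block was near, the follower is already on the path, and the integral of $f-M$ is nonnegative. Otherwise the integral is at least $-2\Omega R/\tau$.

For large $\tau$, the quantity (5) exceeds $2\Omega R/\tau$. Each far block then pays for a near block immediately after it. So $\int_0^T(f-M)\,dt$ is bounded below uniformly in $T$, in the initial state and in the leader's path. This gives $\underline V(\tau)\ge M$, and Proposition 3 completes the proof. ∎

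**Lemma E.2.** *Let $x^*$ be an interior minimizer of $\varphi$ with finitely many best responses $y_1,\dots,y_k$. Suppose that $g_i=D_1f(x^*,y_i)\ne0$ for every $i$. Then there is $c>0$ such that $\overline V(\tau)\le M-c\tau^{-1/2}$ for all large $\tau$.*

*Proof.* Let $x_i(a)$ be the point at distance $a$ from $x^*$ along the geodesic with initial direction $-g_i$. Put $c_1=\frac12\min_i|g_i|$.

By continuity and compactness, we can choose $\rho,\kappa>0$ so that the closed $\rho$-balls $B_i$ around the $y_i$ are at mutual distance at least $\rho$, and so that for all small $a$,
$$
\begin{aligned}
f(x_i(a),y)&\le M-c_1a &&\text{if }y\in B_i,\\
f(x,y)&\le M-\kappa &&\text{if }d(x,x^*)\le a\text{ and }y\notin\textstyle\bigcup_iB_i,\\
f(x,y)&\le M+Ka &&\text{if }d(x,x^*)\le a .
\end{aligned}
$$
We also require $c_1a\le\kappa/2$.

The leader first walks to $x^*$. From then on it keeps an index, initially $1$, and resets the index to $j$ whenever the follower is in $B_j$. It heads for $x_i(a)$, where $i$ is the current index, by moving radially through $x^*$. It stays within distance $a$ of $x^*$, and travels for time at most $2a$ after each change of index.

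Between two consecutive changes, the follower passes from one ball to another. It therefore spends time at least $\rho/\tau$ outside all the balls. In particular the changes do not accumulate, and the strategy is well defined and nonanticipative.

Let $g=f-M+c_1a$. After the initial walk, the three inequalities give
$$g\le(K+c_1)a\,\mathbf 1\{\text{the leader is traveling}\}-\frac\kappa2\,\mathbf 1\Big\{y\notin\bigcup_iB_i\Big\}.$$
The integral of $g$ between consecutive changes is thus at most
$$2(K+c_1)a^2-\frac{\kappa\rho}{2\tau}.$$
This vanishes for $a=\sqrt{\kappa\rho/(4(K+c_1)\tau)}$, which is admissible when $\tau$ is large. The initial walk and the first and last intervals contribute at most a constant. Hence $\overline V(\tau)\le M-c_1a$. ∎

### E.3. Proof of Theorem 5

Let $m_1,m_2$ be the dimensions of $X,Y$, and let $m=m_1+m_2$. We use three properties of a generic cost.

- **(G1)** At every critical point of $f$, both the Hessian and $D_2^2f$ are nonsingular.
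- **(G2)** For every $x$, at most $m_1+1$ critical points of $f(x,\cdot)$ share a value.
- **(G3)** There are no $x$ and $y\ne y'$ with $Df(x,y)=0$, $D_2f(x,y')=0$ and $f(x,y)=f(x,y')$.

These follow from the multijet transversality theorem (Golubitsky & Guillemin, 1973, Ch. II, Thm. 4.13). It implies that, for a generic function, the jets at $k$ distinct points avoid any given submanifold of codimension greater than $km$.

Failure of (G1) is a finite union of conditions of codimension at least $m+1$ at one point, as in Fiez et al. (2020, Lemmas C.1 and C.3). For (G2), consider $k$ points with the same first coordinate, the same value and $D_2f=0$. This has codimension $(k-1)m_1+km_2+(k-1)$, which exceeds $km$ when $k=m_1+2$. Failure of (G3) has codimension $2m+1$ at two points.

Let $x^*$ minimize $\varphi$. By hypothesis, $x^*$ and its best responses are interior. By (G2) there are finitely many best responses.

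Suppose that one of them, $y^*$, satisfies $D_1f(x^*,y^*)=0$. By (G3) it is the only best response, and by (G1) we have $D_2^2f<0$ there. Compactness and the implicit function theorem give a unique smooth best response $r$ near $x^*$. The Hessian of $\varphi(x)=f(x,r(x))$ at $x^*$ is the Schur complement in Definition 2. It is positive semidefinite by minimality and nonsingular by (G1). So $(x^*,y^*)$ is a DSE.

If every global Stackelberg equilibrium is a DSE, the preceding paragraph applies at every minimizer of $\varphi$. Lemma E.1 then gives part 1.

If some global Stackelberg equilibrium $(x^*,y^*)$ is not a DSE, the same paragraph shows that $D_1f\ne0$ at every best response to $x^*$. Lemma E.2 and Proposition 3 give the bounds in part 2. Since $\overline V$ is nondecreasing by Lemma 1, we have $\overline V(\tau)<M$ for every $\tau$. ∎
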